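\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm j}
\newcommand{\Gd}{\Gamma_{\mathrm{dec}}}
\newcommand{\Ls}{L_{\mathrm{stab}}}
\newcommand{\enc}{\Psi_{\mathrm{enc}}}
\newcommand{\dec}{\Phi_{\mathrm{dec}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Stable Representations of Phase-Controlled Fields:\\
A Multi-Antipodal Bound and the Cost of a Small Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many latent coordinates are needed to represent
stably, with a continuous encoder, the fields produced by $n$
independent phase controls. For a uniform phase-only array with
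orthogonal element patterns, topology requires $n+1$ coordinates, and
bounds based on metric volume allow a decoder sensitivity of the order
of the field norm. We show that, with $n+k$ coordinates ($1\le k\le n$)
and worst-case relative error $\hat\eps\le1/2$, the least relative
sensitivity over all latent norms is instead
$(k/n+\hat\eps^2)^{-1/2}$, up to absolute constants. The maximum norm
attains this order. For the Euclidean norm we prove the same lower
bound and an upper bound of the order of its square. In both norms, a
fixed relative sensitivity at a sufficiently fine accuracy requires a
number of extra coordinates proportional to $n$. The lower bound comes
from a theorem of Borsuk--Ulam type that holds for every family with
periodic controls and remains informative above the embedding dimension.
We also treat amplitude tapers and weakly coupled loads, and show that
the stable latent dimension can exceed the topological minimum with only
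two controls.
\end{abstract}

\section{Introduction}

In parametric Electromagnetic Information Theory, the fields that a set
of controls can produce are treated as a manifold, whose geometry limits
every encoder--decoder representation of them. Migliore
\cite{migliore} identifies two such limits. Topology fixes the least
number $L_{\min}$ of coordinates of a continuous one-to-one code, and
metric volume bounds the sensitivity of the decoder from below, through
the covering arguments of \cite{cohen,petrova}. The number of
coordinates needed when both accuracy and sensitivity are prescribed is
the stable latent dimension $\Ls$.

The relation between the two dimensions is left open in \cite{migliore}.
For an array with two independent phases, the fields form a torus with
$L_{\min}=3$, but the trained autoencoders needed four coordinates, as
many as a linear code. It is asked there whether stability can be the
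reason. The question becomes more consequential for an aperture with a
phase shifter on each of its $n$ elements. Topology then offers $n+1$
coordinates in place of the $2n$ real and imaginary parts of the
excitations. How much of this saving is available to a stable decoder?

Our contribution is a quantitative answer. For the uniform array with
orthogonal patterns, an exact representation with $n+k$ coordinates,
$1\le k\le n$, is more sensitive than the linear one by a factor of
order at least $\sqrt{n/k}$. This holds for every norm on the latent
space, and the maximum norm attains it. No covering argument can detect
the effect, because it disappears when the encoder is allowed to be
discontinuous. The proof uses a new property of continuous codes: there
is always a periodic sequence of control settings in which many phases
jump by half a turn in one step, while the sequence of codes is
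band-limited and hence changes slowly.

The closest earlier results are geometric. Gromov's scalar-curvature
inequality bounds by $2\pi/n$ the width of a band around a torus of
codimension one in the unit $n$-sphere \cite{gromov18} (see also
\cite{zeidler}). It points to the order of our lower bound in the case
of $k=1$, exact reconstruction, and a Euclidean latent norm. Our
argument uses no curvature, and covers every $k$, every norm, and errors
large enough to erase many of the phases. Our upper bounds adapt
Gromov's iterated round tori \cite{gromov18,gromov22}. The Borsuk--Ulam
theorem is a standard tool for non-linear widths \cite{devore}, where it
shows that too few coordinates must confuse two inputs. Its extensions
to targets of higher dimension in \cite{adams} concern convex hulls of
values of odd maps, rather than distances between codes.

The paper has two parts. Sections~\ref{sec:families}
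and~\ref{sec:limits} set up the problem and give the general lower bound
and the construction. Sections~\ref{sec:uniform}--\ref{sec:coupled} are
case studies on uniform, tapered, and coupled arrays; the main result is
Proposition~\ref{prop:law}. The proofs and a list of symbols are in the
appendices.

\section{Field Families with Periodic Controls}
\label{sec:families}

\subsection{Representations and Their Sensitivity}

Let $T^n=(\R/2\pi\mathbb Z)^n$ be the control space, $\mathcal H_E$ the
Hilbert space of the observed fields, and $\Phi:T^n\to\mathcal H_E$ a
continuous map. The field family is $\mathcal E=\Phi(T^n)$. An
\emph{admissible pair} with $L$ coordinates consists of a continuous
encoder $\enc:\mathcal E\to\R^L$ and a Lipschitz decoder
$\dec:\R^L\to\mathcal H_E$. Its \emph{error} is
$\sup_{f\in\mathcal E}\|f-\dec(\enc(f))\|$, and its \emph{sensitivity}
is \cite{migliore}
\begin{equation}
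\Gd=\Lip(\dec)\,\diam\enc(\mathcal E).
\end{equation}

Both factors refer to a norm on $\R^L$. The norm is Euclidean in
\cite{migliore}, whereas the widths of \cite{cohen,petrova} optimize
over all norms. The maximum norm is the relevant one when each
coordinate is quantized separately. We write $\Gamma^\star_2(L,\eps)$
and $\Gamma^\star_\infty(L,\eps)$ for the infimum of $\Gd$ over the
admissible pairs with error at most $\eps$, in the Euclidean and maximum
norms. The infimum over all latent norms is $\Gamma^\star(L,\eps)$.

For either of the two norms, $\Ls(\eps,\bar\Gamma)$ is the least $L$ for
which the infimum of the error, over the pairs with $\Gd\le\bar\Gamma$,
is at most $\eps$.

\subsection{Phase-Only Arrays and the Volume Bound}

For isotropic elements at half-wavelength spacing, the patterns
$e^{\jj\pi iu}$, $i=1,\dots,n$, are orthonormal on $-1\le u\le1$ with
the measure $\mathrm du/2$. With fixed amplitudes $a_i>0$ and free
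phases, the family is therefore isometric to
\begin{equation}
\mathcal E_a=\bigl\{(a_1e^{\jj\phi_1},\dots,a_ne^{\jj\phi_n}):
\phi\in T^n\bigr\}\subset\mathbb C^n .
\label{eq:family}
\end{equation}
All its fields have norm $\|F\|=(\sum_ia_i^2)^{1/2}$, and
$\hat\eps=\eps/\|F\|$ is the relative error. The array is
\emph{uniform} if all $a_i=1$. Being an $n$-torus, $\mathcal E_a$ has
$L_{\min}=n+1$.

Two exact codes for the uniform array serve as references. The linear
code has $L=2n$ and Euclidean sensitivity $2\|F\|$. The list of the
phases, taken in $[-\pi,\pi)$, has $L=n$ and sensitivity $2\pi\|F\|$ in
both norms, but its encoder is discontinuous. Covering arguments apply
to this second code as well. Hence, for $L\ge n$, no bound derived from
entropy or volume in this way can exceed $2\pi\|F\|$.

\section{Limits of Stable Representations above the Embedding Dimension}
\label{sec:limits}

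\subsection{A Multi-Antipodal Lower Bound}

We call two settings $\phi,\phi'\in T^n$ \emph{$m$-antipodal} if
$\phi_i'=\phi_i+\pi$ for at least $m$ indices $i$. The other phases are
unrestricted. The \emph{$m$-antipodal width} of the family is
\begin{equation}
w_m=\min\bigl\{\|\Phi(\phi)-\Phi(\phi')\|:
\phi,\phi'\text{ are $m$-antipodal}\bigr\}.
\end{equation}
For the uniform array, $w_m=2\sqrt m$.

\begin{proposition}[Multi-antipodal bound]
\label{prop:lower}
Let $1\le m\le n$ and $L\ge1$, fix any norm on $\R^L$, and set
\begin{equation}
B=\frac{\max\{0,\,L-n+m-1\}}{L}\in[0,1).
\end{equation}
For every continuous $\Psi:T^n\to\R^L$ there are $m$-antipodal settings
$\phi,\phi'$ with
\begin{equation}
\|\Psi(\phi)-\Psi(\phi')\|\le\tan\frac{\pi B}{2}\;\diam\Psi(T^n).
\label{eq:pair}
\end{equation}
Consequently, for any continuous $\Phi$, every admissible pair with
error at most $\eps$ satisfies
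\begin{equation}
w_m-2\eps\;\le\;\Gd\min\Bigl\{1,\tan\frac{\pi B}{2}\Bigr\}
\;\le\;2B\,\Gd .
\label{eq:lower}
\end{equation}
\end{proposition}

For $B=0$, two antipodal settings share a code, and $\eps\ge w_m/2$.
With $n=m=L=1$ this is the antipodal bound of \cite{migliore}. The new
content is the case $B>0$. Once $L$ exceeds $n$, an encoder can separate
all antipodal settings, but it must leave some of them within a fraction
$2B$ of the latent diameter. In the proof
(Appendix~\ref{app:lower}), $B$ is the fractional bandwidth of a
sequence of codes.

The freedom to choose $m$ is what makes the bound sharp. For $L=n+k$,
raising $m$ from $1$ to $k$ less than doubles $B$, while it multiplies
the width of the uniform array by $\sqrt k$.

\subsection{A Representation by Nested Annuli}

A point of an annulus stores two numbers, a radius and a phase. If each
of its Cartesian coordinates is shifted and used as the radius of a
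further annulus, every new phase adds only one coordinate to the code.
The range of the coordinates doubles at each nesting, so the nesting
should be shallow. We therefore arrange the phases in $k$ balanced
binary trees.

For $L=n+k$, assign element $i$ to the \emph{level} $\ell=\ell(i)$
defined by
\begin{equation}
k2^\ell<i+k\le k2^{\ell+1}.
\label{eq:level}
\end{equation}
The elements occupy the levels $0,\dots,D-1$, where
$D=\lceil\log_2(L/k)\rceil$, and level $\ell$ contains at most $k2^\ell$
of them. Let $E_\ell$ be the sum of $a_i^2$ over this level, and
$\bar a_\ell$ its largest amplitude.

\begin{proposition}[Nested-annulus representation]
\label{prop:upper}
For the family \eqref{eq:family} and $L=n+k$ with $k\ge1$,
\begin{equation}
\Gamma^\star_\infty(L,0)\le\sqrt2\;2^D
\Bigl[\sum_{\ell=0}^{D-1}(4^{-\ell}E_\ell)^{1/3}\Bigr]^{3/2},
\qquad
\Gamma^\star_2(L,0)\le\sqrt L\;2^D\sum_{\ell=0}^{D-1}2^{-\ell}\bar a_\ell .
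\label{eq:upper}
\end{equation}
In particular, for the uniform array,
\begin{equation}
\Gamma^\star_\infty(L,0)\le\frac{31L}{\sqrt k},
\qquad
\Gamma^\star_2(L,0)\le\frac{4L^{3/2}}{k}.
\label{eq:upper-uniform}
\end{equation}
\end{proposition}

In the maximum norm both maps are explicit and take $\mathcal O(L)$
operations (Appendix~\ref{app:upper}).

\section{Case Study 1: Sensitivity versus Latent Dimension in a Uniform Array}
\label{sec:uniform}

\subsection{The Trade-Off between Dimension, Accuracy, and Sensitivity}

For the uniform array, the lower bound and the construction agree in
order for all $n$ and $k$ (Appendix~\ref{app:law}).

\begin{proposition}[Sensitivity of the uniform array]
\label{prop:law}
Consider \eqref{eq:family} with all $a_i=1$. Let $L=n+k$ with $k\ge1$,
let $0\le\hat\eps\le1/2$, and set
\begin{equation}
\eta=\min\Bigl\{1,\ \frac kn+\hat\eps^{\,2}\Bigr\}.
\end{equation}
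Then
\begin{equation}
\frac{1}{5\sqrt\eta}\le\frac{\Gamma^\star(L,\eps)}{\|F\|}
\le\frac{\Gamma^\star_\infty(L,\eps)}{\|F\|}\le\frac{88}{\sqrt\eta},
\label{eq:law}
\end{equation}
and, for the Euclidean latent norm,
\begin{equation}
\frac{1}{5\sqrt\eta}\le\frac{\Gamma^\star_2(L,\eps)}{\|F\|}
\le\frac{23}{\eta}.
\label{eq:law2}
\end{equation}
\end{proposition}

Extra coordinates and tolerated error enter through a single parameter:
a relative error $\hat\eps$ is worth $n\hat\eps^2$ coordinates. At
$L=L_{\min}$, the optimal relative sensitivity grows as $\sqrt n$, the
square root of the electrical size, until it levels off at a value of
order $1/\hat\eps$. The volume bound, relative to $\|F\|$, stays bounded
throughout.

The effect is visible at practical sizes. With $m=k=1$,
\eqref{eq:lower} reads
\[
\Gd\ge2(1-\eps)\cot\frac{\pi}{2(n+1)} .
\]
For $n=256$ and a relative error of $-60$~dB, every admissible pair with
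$257$ coordinates has $\Gd>320$. The linear code, with $512$
coordinates, has $\Gd=32$.

We do not determine the exponent of $\eta$ in the Euclidean case. The
gap in \eqref{eq:law2} parallels the gap between the orders $n^{-1}$ and
$n^{-3/2}$ for the widest toroidal band in a sphere, where Gromov
conjectures that the first order is not attained
\cite[Sec.~3]{gromov18}.

\subsection{The Stable Latent Dimension}

This gap does not affect the order of growth of $\Ls-L_{\min}$ with $n$.

\begin{corollary}[Linear excess of coordinates]
\label{cor:stab}
For the uniform array, let $\bar\Gamma=G\|F\|$ with $G\ge88$, and let
$\hat\eps\le1/(10G)$. Then
\begin{equation}
\frac{3n}{100\,G^2}\;\le\;\Ls(\eps,\bar\Gamma)-n\;\le\;
\begin{cases}
\lceil 88^2n/G^2\rceil&\text{in the maximum norm},\\[2pt]
\lceil 23\,n/G\rceil&\text{in the Euclidean norm}.
\end{cases}
\end{equation}
\end{corollary}

Thus, with the definitions of \cite{migliore} and fixed relative targets
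in this range, $\Ls-L_{\min}$ grows in proportion to the number of
controls.

Proposition~\ref{prop:lower} also limits dimension reduction with
two-sided distance control. Suppose that a map from the uniform family
into an $(n+k)$-dimensional normed space, $1\le k\le n$, multiplies all
distances by factors between $1$ and $K$. Its image has diameter at most
$2K\sqrt n$. Taking $m=k$ gives $2\sqrt k\le(4k/n)\,2K\sqrt n$, so that
$K\ge\frac14\sqrt{n/k}$.

\section{Case Study 2: The Effect of an Amplitude Taper}
\label{sec:taper}

The nested code resolves the phases near the roots of its trees least
well. In a tapered array these positions can be given to the weakest
elements, whose phases matter least. Order the amplitudes so that
$a_1\le\dots\le a_n$. Then $w_m^2=4\sum_{i\le m}a_i^2$, and
\eqref{eq:lower} gives, for exact reconstruction, the lower bound
\[
\Gamma_{\mathrm{low}}=\max_{1\le m\le n}\frac{L}{k+m-1}
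\Bigl(\sum_{i\le m}a_i^2\Bigr)^{1/2}.
\]

\begin{corollary}[Tapered arrays]
\label{cor:taper}
Let $L=n+k$ with $1\le k\le n$. For every family \eqref{eq:family},
\begin{equation}
\Gamma_{\mathrm{low}}\le\Gamma^\star(L,0)\le\Gamma^\star_\infty(L,0)
\le6D^{3/2}\,\Gamma_{\mathrm{low}} .
\label{eq:taper}
\end{equation}
For the taper $a_i=(i/n)^\alpha$, up to factors depending only on
$\alpha$,
\begin{equation}
\frac{\Gamma^\star(L,0)}{\|F\|}\asymp
\frac{\Gamma^\star_\infty(L,0)}{\|F\|}\asymp
\begin{cases}
(n/k)^{1/2-\alpha},&0\le\alpha<1/2,\\
1,&\alpha>1/2 .
\end{cases}
\end{equation}
If $\alpha>1$, then $\Gamma^\star_2(L,0)\asymp\|F\|$ as well.
\end{corollary}

The antipodal widths therefore determine $\Gamma^\star(L,0)$ for every
taper, up to a power of $\log(L/k)$. They also reveal a threshold. If
the amplitude vanishes at the edge of the aperture with an exponent
larger than $1/2$, the minimum of $n+1$ coordinates can be used with
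bounded relative sensitivity in the maximum norm. For a smaller exponent
this is impossible in any norm.

\section{Case Study 3: Coupled Loads and the Torus of Two Controls}
\label{sec:coupled}

\subsection{Weakly Coupled Loads}

Consider $n$ ports with scattering matrix $\mathbf S$, terminated in
lossless loads with reflection matrix
$\mathbf R=\operatorname{diag}(e^{\jj\phi_i})$. The waves $\mathbf b$
incident on the loads, the reflected waves $\mathbf c$, and the field
satisfy
\begin{equation}
\mathbf b=\mathbf s+\mathbf S\mathbf c,\qquad
\mathbf c=\mathbf R\mathbf b,\qquad
\Phi(\phi)=F^0+\mathbf H\mathbf c .
\label{eq:loads}
\end{equation}
Here $\mathbf s$ is the illumination, $F^0$ the field with matched
loads, and $\mathbf H$ the linear radiation map of the ports.

\begin{corollary}[Load-controlled arrays]
\label{cor:loads}
Assume that $|s_i|=1$, that the absolute row and column sums of
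$\mathbf S$ are at most $\varrho<1/2$, and that the $n$ singular values
of $\mathbf H$ lie in $[\sigma_-,\sigma_+]$ with $\sigma_->0$. Set
\[
A_-=\frac{\sigma_-(1-2\varrho)}{1-\varrho^2},\qquad
A_+=\frac{\sigma_+}{(1-\varrho)^2}.
\]
Then \eqref{eq:law} holds for the family \eqref{eq:loads}, with
$A_-\sqrt n$ in place of $\|F\|$, also in the definition of $\hat\eps$,
and with $88(A_+/A_-)^2$ in place of $88$.
\end{corollary}

\subsection{Two Controls}

The smallest torus already separates the two dimensions. Let
\begin{equation}
\Phi(\phi)=F^0+e^{\jj\phi_1}\mathbf f_1+e^{\jj\phi_2}\mathbf f_2,
\qquad\|\mathbf f_1\|=\|\mathbf f_2\|=1,\qquad
\mu=|\langle\mathbf f_1,\mathbf f_2\rangle| .
\label{eq:two}
\end{equation}
This is the form of the array with two phase-fed elements in
\cite{migliore}.

\begin{corollary}[A fourth coordinate required by stability]
\label{cor:two}
For \eqref{eq:two} with $\mu<1/3$ and the Euclidean latent norm,
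$\Ls(\eps,\bar\Gamma)=4>L_{\min}=3$ whenever
\begin{equation}
2\sqrt{2+2\mu}\;\le\;\bar\Gamma\;<\;
2\sqrt3\,\bigl(\sqrt{1-\mu^2}-\eps\bigr).
\label{eq:window}
\end{equation}
This range is nonempty for all sufficiently small $\eps$.
\end{corollary}

For orthogonal patterns and $\eps=0$, the range is approximately
$[2.83,3.46)$. Stability alone can thus force the fourth coordinate. The
margin is modest, however, and the corollary does not establish why the
particular networks of \cite{migliore} failed with three.

\section{Conclusion}

Continuity of the encoder continues to limit a representation after the
latent dimension has passed the embedding dimension. For periodic
controls, this limit is expressed by the antipodal widths of the family,
which can be computed from the field model before any training. For a
uniform phase-only array with orthogonal patterns, they give the order
of the best sensitivity over all latent norms, and they show that
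bounded relative sensitivity at fine accuracy requires a number of extra
coordinates proportional to the number of elements. The exact exponent
for a Euclidean latent space remains open.

\appendices

\section*{Guide to the Appendices}

Appendices~\ref{app:lower} and~\ref{app:upper} prove the two general
propositions. Appendices~\ref{app:law} and~\ref{app:cases} derive the
results of the case studies from them. Appendix~\ref{app:symbols} lists
the symbols. Three classical theorems are used.

\emph{Dold's theorem} \cite{dold}, \cite[Th.~6.2.6]{matousek}. Let the
cyclic group of prime order $P$ act freely on an $(r-1)$-connected
finite polyhedral complex, and freely and linearly on the sphere
$S^{r-1}$. Then no continuous map from the complex to the sphere
commutes with the two actions.

\emph{The Bernstein--Szeg\H{o} inequality} \cite[Sec.~5.1]{borwein}. A
real trigonometric polynomial $u$ of degree at most $N$, with
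$M=\max|u|$, satisfies $(u')^2+N^2u^2\le N^2M^2$.

\emph{Kirszbraun's theorem} \cite[Ch.~1]{benyamini}. A Lipschitz map
from a subset of a Hilbert space into a Hilbert space extends to the
whole space with the same Lipschitz constant.

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

The proof follows the test-map method of equivariant topology
\cite{matousek}. Counting active constraints on the faces of a section
of a cube is a familiar device for widths \cite{pinkus}. Cyclic actions
on periodic sequences \cite{shi} and band-limited signals \cite{gutman}
have both been used in topological dynamics. To our knowledge, their
combination below and the inequality \eqref{eq:pair} are new.

\emph{Idea of the proof.} Let the controls vary periodically in discrete
time. There are $n$ free numbers per step, and we spend $m-1$ of them to
force an $m$-antipodal jump. The others suffice to cancel the upper
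fraction $1-B$ of the spectrum in all $L$ latent channels. The code
sequence is then too slow to follow the jump.

\emph{Step 1: parameters.} Let $P$ be an odd prime, and set
\[
N=\lceil BP/2\rceil+n,\qquad r=L(P-1-2N).
\]
Since $B<1$, we have $2N+1<P$, and hence $r\ge2$, for all large $P$.
From $2N\ge BP+2n$ and $BL\ge L-n+m-1$ we obtain
\begin{equation}
n(P-1)-r=2NL-(L-n)(P-1)\ge(m-1)P+2nL+L-n>(m-1)P .
\label{eq:count}
\end{equation}

\emph{Step 2: control sequences with an antipodal jump.} Let $V$ be the
space of sequences $y=(y_t)_{t\in\mathbb Z/P}$ in $\R^n$ with
$\sum_ty_t=0$. Its dimension is $n(P-1)$. The set
\[
Q=\{y\in V:\ |y_{t+1,i}-y_{t,i}|\le\pi\ \text{ for all }t,i\}
\]
is a bounded convex polytope with $0$ in its interior. Let $Q_r$ be the
union of its faces of dimension at most $r$. As the $r$-skeleton of a
contractible cell complex, $Q_r$ is $(r-1)$-connected. By
\eqref{eq:count}, $r<\dim V$, so $0\notin Q_r$.

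The cyclic shift of $t$ is a linear symmetry of $Q$, and so preserves
$Q_r$. Since $P$ is prime, a sequence fixed by a nontrivial shift is
constant, and the only constant sequence in $V$ is $0$. The action on
$Q_r$ is therefore free.

At a point of $Q_r$, at least $\dim V-r$ of the inequalities defining
$Q$ are equalities. By \eqref{eq:count}, more than $(m-1)P$ pairs
$(t,i)$ satisfy $|y_{t+1,i}-y_{t,i}|=\pi$. Hence every $y\in Q_r$ has a
step $t$ at which $y_t$ and $y_{t+1}$, read modulo $2\pi$, are
$m$-antipodal.

\emph{Step 3: one such sequence has a band-limited code.} Let $W$ be the
space of $P$-periodic sequences in $\R^L$ whose discrete Fourier
coefficients vanish at the frequencies $-N,\dots,N$. Its real dimension
is $r$. It contains no nonzero constant sequence, so the shifts act
freely on its Euclidean unit sphere $S^{r-1}$.

For $y\in Q_r$, let $Z(y)$ be the orthogonal projection onto $W$ of the
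sequence $(\Psi(y_t))_t$. The map $Z$ is continuous and commutes with
the shifts. If it had no zero, $Z/\|Z\|_2$ would contradict Dold's
theorem. Thus, for some $y\in Q_r$,
\[
\Psi(y_t)=X(2\pi t/P)\qquad\text{for all }t,
\]
where $X$ is an $\R^L$-valued trigonometric polynomial of degree at most
$N$.

\emph{Step 4: a band-limited code has short steps.} Put
$\Delta=\diam\Psi(T^n)$ and $\omega=\pi N/P<\pi/2$. Let $\lambda$ be a
linear functional of norm one on the latent space. The $P$ samples of
$\lambda\circ X$ lie in an interval of length at most $\Delta$.
Subtracting its midpoint gives a real trigonometric polynomial $u$ whose
samples have modulus at most $\Delta/2$.

Let $M=\max|u|$, which we may assume positive. For every $M'>M$, the
Bernstein--Szeg\H{o} inequality bounds the derivative of
$\arcsin(u/M')$ by $N$ in modulus. Hence $v=\arcsin(u/M)$ is
$N$-Lipschitz. Some sample point lies within $\pi/P$ of a point where
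$|v|=\pi/2$, which gives
\[
M\cos\omega\le\Delta/2 .
\]
Between consecutive sample points, $v$ changes by at most $2\omega$.
Therefore $u=M\sin v$ changes by at most
$2M\sin\omega\le\Delta\tan\omega$. Taking the supremum over $\lambda$,
\[
\|\Psi(y_{t+1})-\Psi(y_t)\|\le\Delta\tan\omega\qquad\text{for all }t .
\]

\emph{Step 5: conclusion.} By Step~2, one of these steps joins
$m$-antipodal settings. As $P\to\infty$ through the primes,
$\omega\to\pi B/2$. The $m$-antipodal pairs form a compact set, so
\eqref{eq:pair} follows.

Now take $\Psi=\enc\circ\Phi$. For the pair just found, the triangle
inequality gives
\[
w_m\le2\eps+\Lip(\dec)\,\|\Psi(\phi)-\Psi(\phi')\| .
\]
The latent distance is at most $\Delta$ and also satisfies
\eqref{eq:pair}, which proves the first inequality of \eqref{eq:lower}.
The second is immediate for $B\ge1/2$. For $B\le1/2$, convexity gives
$\tan(\pi B/2)\le2B$. \hfill$\square$

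\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

The Euclidean construction is that of Gromov's round tori
\cite[Sec.~3]{gromov18}, written in coordinates, and its order
$n^{3/2}/k$ is that of \cite[Th.~1.1.A]{gromov22}. What we add is the
version with square annuli, and the choice of inner radii that makes it
match Proposition~\ref{prop:lower}.

\emph{Step 1: the trees.} Number the nodes from $1$ to $2n+k$. The nodes
$1,\dots,k$ are roots. Each node $i\le n$ carries the phase $\phi_i$ and
has the children $k+2i-1$ and $k+2i$, both larger than $i$. Every node
other than a root has exactly one parent, and the $L$ nodes $i>n$ are
the leaves. With levels defined by \eqref{eq:level} for all nodes, the
roots have level $0$ and each child is one level beyond its parent. The
leaves have level at most $D$.

\emph{Step 2: the encoder.} Choose inner radii $h_0,\dots,h_{D-1}>0$,
and set $\rho_0=0$ and $\rho_{\ell+1}=2\rho_\ell+h_\ell$. Let
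$q(\phi)\in\R^2$ be the vector with direction $(\cos\phi,\sin\phi)$ and
unit length in the norm under consideration, maximum or Euclidean. Put
$x_i=0$ at the roots. For $i=1,\dots,n$, with $\ell=\ell(i)$, define
\begin{equation}
r_i=x_i+\rho_\ell+h_\ell,\qquad
(x_{k+2i-1},\,x_{k+2i})=r_i\,q(\phi_i).
\label{eq:enc}
\end{equation}
By induction, $|x_i|\le\rho_{\ell(i)}$ at every node, and
$h_{\ell(i)}\le r_i\le\rho_{\ell(i)+1}$ for $i\le n$. The code
$z=(x_i)_{i>n}$ depends continuously on the field. Each of its
coordinates lies in an interval of length
\begin{equation}
2\rho_D=2^D\sum_{\ell<D}2^{-\ell}h_\ell .
\label{eq:range}
\end{equation}

\emph{Step 3: the decoder in the maximum norm.} Given arbitrary values
at the leaves, define for $i=n,\dots,1$, with $\ell=\ell(i)$,
\[
\mathbf u_i=(x_{k+2i-1},\,x_{k+2i}),\qquad
x_i=\|\mathbf u_i\|_\infty-\rho_\ell-h_\ell .
\]
Identifying $\R^2$ with $\mathbb C$, let the $i$th component of the
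decoded field be
\[
a_i\,\frac{\mathbf u_i}{\max\{h_\ell,\|\mathbf u_i\|_2\}} .
\]
On a code, this recursion inverts \eqref{eq:enc}, and
$\|\mathbf u_i\|_2\ge r_i\ge h_\ell$. The reconstruction is therefore
exact.

By backward induction, every $x_i$ is a $1$-Lipschitz function of $z$ in
the maximum norm. Hence $z\mapsto\mathbf u_i$ is $\sqrt2$-Lipschitz into
the Euclidean plane. The map
$\mathbf u\mapsto\mathbf u/\max\{h,\|\mathbf u\|_2\}$ is $1/h$ times the
nearest-point projection onto a disk, so it is $(1/h)$-Lipschitz. Thus
\[
\Lip(\dec)^2\le2\sum_{\ell<D}E_\ell h_\ell^{-2}.
\]
Take $h_\ell=(2^\ell E_\ell)^{1/3}$. Then
$E_\ell h_\ell^{-2}=2^{-\ell}h_\ell=(4^{-\ell}E_\ell)^{1/3}$, and
\eqref{eq:range} gives the first bound in \eqref{eq:upper}.

\emph{Step 4: the decoder in the Euclidean norm.} For two settings,
write $\delta_i=x_i-x_i'$. By \eqref{eq:enc},
\[
\delta_{k+2i-1}^2+\delta_{k+2i}^2
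=\delta_i^2+r_ir_i'\,|e^{\jj\phi_i}-e^{\jj\phi_i'}|^2 .
\]
Summing over $i\le n$, and using $\delta_i=0$ at the roots,
\[
\|z-z'\|_2^2=\sum_{i\le n}r_ir_i'\,|e^{\jj\phi_i}-e^{\jj\phi_i'}|^2 .
\]
With $h_\ell=\bar a_\ell$, the right-hand side is at least the squared
distance between the two fields. The inverse of the encoder is then
$1$-Lipschitz, and Kirszbraun's theorem extends it to $\R^L$. The latent
diameter is at most $2\rho_D\sqrt L$, which gives the second bound in
\eqref{eq:upper}.

\emph{Step 5: the uniform array.} Here $E_\ell\le k2^\ell$ and
$\bar a_\ell=1$, and in all cases $2^D<2L/k$. Summing the geometric
series, and using $2\sqrt2\,(1-2^{-1/3})^{-3/2}<31$, gives
\eqref{eq:upper-uniform}. \hfill$\square$

\section{Proofs of Proposition~\ref{prop:law} and Corollary~\ref{cor:stab}}
\label{app:law}

Here $\|F\|=\sqrt n$ and $\eps\le\sqrt n/2$. Put $\kappa=k+\eps^2\ge1$,
so that $n\eta=\min\{n,\kappa\}$.

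\emph{Lower bound.} Suppose first that $\kappa\le n/5$, and take
$m=\lceil4\kappa\rceil\le5\kappa\le n$. Then
\[
w_m-2\eps\ge4\sqrt\kappa-2\sqrt\kappa=2\sqrt\kappa,\qquad
B=\frac{k+m-1}{L}\le\frac{5\kappa}{n}.
\]
By \eqref{eq:lower}, $\Gd\ge n/(5\sqrt\kappa)=\sqrt n/(5\sqrt\eta)$ in
every latent norm. If $\kappa>n/5$, then $\eta>1/5$, and
\eqref{eq:lower} with $m=n$ gives
$\Gd\ge2\sqrt n-2\eps\ge\sqrt n>\sqrt n/(5\sqrt\eta)$.

\emph{Upper bounds.} Discard $n_0=\lfloor\eps^2\rfloor\le n/4$ elements
and decode their excitations as zero. This causes an error
$\sqrt{n_0}\le\eps$. Apply Proposition~\ref{prop:upper} to the other
$n'=n-n_0$ elements, with $k'=\min\{k+n_0,\,n'\}$. It uses
$L'=n'+k'\le\min\{L,2n\}$ coordinates; any remaining ones are set to
zero and ignored by the decoder.

Since $\kappa<k+n_0+1\le2(k+n_0)$ and $n'\ge3n/4$, we have
$k'\ge n\eta/2$. By \eqref{eq:upper-uniform},
\[
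\Gamma^\star_\infty(L,\eps)\le\frac{62\,n}{\sqrt{n\eta/2}}
<\frac{88\sqrt n}{\sqrt\eta},\qquad
\Gamma^\star_2(L,\eps)\le\frac{4(2n)^{3/2}}{n\eta/2}
<\frac{23\sqrt n}{\eta}.
\]
This proves Proposition~\ref{prop:law}. \hfill$\square$

\emph{Proof of Corollary~\ref{cor:stab}.} For $k$ equal to the stated
upper bounds, the pairs just constructed have $\Gd\le\bar\Gamma$.

Conversely, suppose that there are pairs with $L$ coordinates,
$\Gd\le\bar\Gamma$, and errors tending to a limit at most $\eps$. Put
$k=\max\{L-n,1\}$, and pad the code with zeros if $L\le n$. In the
limit, the lower bound of Proposition~\ref{prop:law} gives
$k/n+\hat\eps^2\ge1/(25G^2)$, and hence
\[
k\ge\frac{3n}{100\,G^2}.
\]
This is the claim if $L>n$. If $L\le n$, then $k=1$, so that
$\eps^2\le n/(100G^2)\le1/3$. But \eqref{eq:lower} with $m=1$ and $B=0$
requires $\eps\ge1$, so this case cannot occur. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:taper}--\ref{cor:two}}
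\label{app:cases}

\emph{Tapered arrays.} The lower bound in \eqref{eq:taper} is
\eqref{eq:lower}. For a level $\ell$, the choice
$m=\min\{n,\,k(2^{\ell+1}-1)\}$ includes all its elements and has
$k+m-1\le k2^{\ell+1}$. Hence
$2^{-\ell}\sqrt{E_\ell}\le2k\Gamma_{\mathrm{low}}/L$. Substituting in
\eqref{eq:upper}, with $2^D<2L/k$, gives
$\Gamma^\star_\infty\le4\sqrt2\,D^{3/2}\Gamma_{\mathrm{low}}$.

Let now $a_i=(i/n)^\alpha$, so that $\|F\|\asymp\sqrt n$. The terms
$m=k$ and $m=n$ of $\Gamma_{\mathrm{low}}$ have orders
$\sqrt n\,(n/k)^{1/2-\alpha}$ and $\sqrt n$. For the upper bounds,
\[
\bar a_\ell\le(k2^{\ell+1}/n)^\alpha,\qquad
4^{-\ell}E_\ell\le k\,(2k/n)^{2\alpha}\,2^{(2\alpha-1)\ell},\qquad
n<k2^D<4n .
\]
The sums in \eqref{eq:upper} are thus bounded by geometric series. For
$\alpha<1/2$, the first series is dominated by its first term, and
$\Gamma^\star_\infty\lesssim(n/k)\sqrt k\,(k/n)^\alpha$. For
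$\alpha>1/2$, it is dominated by its last term, and
$\Gamma^\star_\infty\lesssim(k2^D)^{1/2}(k2^D/n)^\alpha\lesssim\sqrt n$.
For $\alpha>1$, the second series is also dominated by its last term,
and $\Gamma^\star_2\lesssim\sqrt L\,(k2^D/n)^\alpha\lesssim\sqrt n$.
\hfill$\square$

\emph{Coupled loads.} The operator norm of $\mathbf S$ is at most
$\varrho$ in the maximum norm and, by Schur's test, in the Euclidean
norm. Hence \eqref{eq:loads} has a unique solution, and
\[
\frac{1-2\varrho}{1-\varrho}\le|b_i|\le\frac1{1-\varrho}.
\]
Subtracting the equations for two settings gives
$(\mathbf I-\mathbf R\mathbf S)(\mathbf c-\mathbf c')
=(\mathbf R-\mathbf R')\mathbf b'$. The singular values of
$\mathbf I-\mathbf R\mathbf S$ lie in $[1-\varrho,1+\varrho]$. With
$\zeta=(e^{\jj\phi_i})_i$, it follows that
\[
A_-\|\zeta-\zeta'\|_2\le\|\Phi(\phi)-\Phi(\phi')\|
\le A_+\|\zeta-\zeta'\|_2 .
\]
In particular $w_m\ge2A_-\sqrt m$. After dividing the fields by $A_-$,
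this is all that the lower bound of Appendix~\ref{app:law} uses.

For the upper bound, note that $\zeta$ is a continuous function of the
field. Encode it as in Appendix~\ref{app:law}, with error $\eps/A_+$.
Then compose the decoder with an $A_+$-Lipschitz extension of
$\zeta\mapsto\Phi(\phi)$ to $\mathbb C^n$, given by Kirszbraun's
theorem. The error is at most $\eps$. The parameter of
Proposition~\ref{prop:law} for the inner pair is at least
$(A_-/A_+)^2\eta$, so the sensitivity is at most
$88\,(A_+^2/A_-)\sqrt{n/\eta}$. \hfill$\square$

\emph{Two controls.} If $\phi_1'=\phi_1+\pi$, the two fields differ by
$2e^{\jj\phi_1}\mathbf f_1$ plus a complex multiple of $\mathbf f_2$.
The component orthogonal to $\mathbf f_2$ has norm $2\sqrt{1-\mu^2}$.
The same holds with the indices exchanged, so $w_1\ge2\sqrt{1-\mu^2}$.

For $n=2$, $m=1$, and $L\le3$, we have $B\le1/3$. By \eqref{eq:lower},
every pair with $\Gd\le\bar\Gamma$ has error at least
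$\sqrt{1-\mu^2}-\bar\Gamma/(2\sqrt3)$. Under \eqref{eq:window} this
exceeds $\eps$, so $\Ls\ge4$.

Orthonormal real coordinates in the complex span of $\mathbf f_1$ and
$\mathbf f_2$ give an exact pair with $L=4$ and
$\Gd=\diam\mathcal E=2\sqrt{2+2\mu}$. Finally, for $\eps=0$ the range
\eqref{eq:window} is nonempty exactly when $2<3(1-\mu)$.
\hfill$\square$

\section{List of Symbols}
\label{app:symbols}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Section\\
\midrule
$a_i$, $\|F\|$ & element amplitudes; field norm & \ref{sec:families}\\
$B$ & fractional bandwidth of the code sequence & \ref{sec:limits}\\
$D$, $E_\ell$, $\bar a_\ell$ & number of levels; power and largest amplitude of a level & \ref{sec:limits}\\
$n$, $L$, $k$ & number of controls; latent dimension; $L-n$ & \ref{sec:families}, \ref{sec:limits}\\
$L_{\min}$, $\Ls$ & embedding dimension; stable latent dimension & \ref{sec:families}\\
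$w_m$ & $m$-antipodal width & \ref{sec:limits}\\
$\Gamma^\star$, $\Gamma^\star_2$, $\Gamma^\star_\infty$ & least sensitivity in the best, Euclidean, and maximum norm & \ref{sec:families}\\
$\eps$, $\hat\eps$ & worst-case error, absolute and relative & \ref{sec:families}\\
$\eta$ & $\min\{1,k/n+\hat\eps^2\}$ & \ref{sec:uniform}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
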